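\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Add}{\mathsf{Add}}
\newcommand{\Repair}{\mathsf{Repair}}
\newcommand{\Fix}{\mathsf{Fix}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{IDH: A Query-Optimal Incremental Learning Algorithm for Finite Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The IDS algorithm of Sindhu and Meinke identifies a deterministic finite
automaton (DFA) once its input strings form a live complete set. We strengthen
this theorem and determine its cost in queries. For a target with $n$ states
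and $k$ letters, our algorithm IDH runs in polynomial time, always agrees with
its input, and changes its hypothesis fewer than $n$ times. It is correct as
soon as the $p$ input strings marked by the user are live complete. It asks
$O(kn(n+p))$ queries, whatever the number and length of the inputs. In
particular, DFA can be learned in polynomial time with $n$ equivalence queries
and $O(kn^2)$ membership queries. This removes the counterexample length $m$
from the bound $O(kn^2+n\log m)$ of Rivest and Schapire. We also prove
optimality: a learner whose hypotheses have polynomially many states needs
either $\Omega(kn^2)$ membership queries or $n^{\Omega(kn)}$ equivalence
queries.
\end{abstract}

\begin{IEEEkeywords}
Incremental learning, automata learning, query complexity, live complete sets,
lower bounds.
\end{IEEEkeywords}

\section{Introduction}\label{intro}

Automata learning is used in software testing to build a model of a system
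while the system is being exercised \cite{MeinkeSindhu}. Test cases come from
an outside source, such as a model checker, and a usable model is wanted after
each of them. This calls for an \emph{incremental} learner, which reads strings
$s_1,s_2,\ldots$ and outputs hypotheses $M_0,M_1,\ldots$ that converge to the
target $A$ in the sense of \cite{Gold}.

Sindhu and Meinke \cite{IDS} gave such a learner, IDS. Their Correctness
Theorem states that $M_l$ is the canonical automaton for $L(A)$ if
$\{\lambda,s_1,\ldots,s_l\}$ reaches every live state of $A$. To achieve this,
IDS asks membership queries of its own, called \emph{book-keeping queries}.
Every new input string gives rise to such queries, even when the hypothesis is
already right. In the experiments of \cite{IDS} their number grows roughly
quadratically with the number of states. Two questions arise:
\begin{enumerate}
\item How few book-keeping queries suffice, if the bound may depend on neither
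the number nor the length of the inputs?
\item Can quadratic growth be avoided by a learner that is willing to make many
more wrong hypotheses?
\end{enumerate}

We answer both questions up to constant factors. Let $A$ have $n$ states and
$k$ letters. Our algorithm, \emph{incremental distinguishing sequences with
halving} (IDH), lets the user mark any $p$ of the inputs. It learns in the limit
with fewer than $n$ mistakes and $O(kn(n+p))$ book-keeping queries, and it is
correct as soon as the marked strings are live complete (Theorem~\ref{main}).
Marking every string gives the guarantee of \cite{IDS}. Marking none gives a
polynomial time learner with $O(kn^2)$ queries (Corollary~\ref{mat}). The answer
to the second question is no, even if $n^{\varepsilon kn}$ wrong hypotheses of
polynomial size are allowed (Theorem~\ref{trade}). The bound $O(kn(n+p))$ is
optimal for all $p\le 2^{n/2-1}$ (Theorem~\ref{opt}).

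Section~\ref{prel} fixes notation and recalls the table on which IDH is built.
Section~\ref{corr} gives the algorithm and proves it correct.
Section~\ref{lower} proves the lower bounds, and Section~\ref{concl} concludes.

\subsection{Related Work}

Live complete sets and the ID algorithm are due to Angluin \cite{Angluin81}.
The algorithms IID \cite{Parekh} and IDS \cite{IDS} are incremental versions of
ID. The tests that IDH applies to marked strings are those of ID, and are akin
to the conformance tests of \cite{Vasilevskii,Chow}. Lower bounds for live
complete sets also go back to \cite{Angluin81}. We claim no novelty for the term
$knp$ in either of our bounds.

For learning with membership and equivalence queries \cite{Angluin87}, Rivest
and Schapire \cite{RS} obtained the bound $O(kn^2+n\log m)$, where $m$ is the
length of the longest counterexample. Later algorithms such as TTT \cite{TTT}
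and $L^{\#}$ \cite{Lsharp,Wissmann} have the same bound, and to our knowledge it
is the best known for polynomial time. Chase and Freitag \cite{CF} give a bound
free of $m$, but it has higher degree in $n$ and comes without a polynomial
running time.

We use the table and the binary search of \cite{RS}. We also use the halving
algorithm \cite{BF,Littlestone}, whose majority vote was used to select
membership queries in \cite{Hegedus,HPRW}. Halving over all $n$-state automata
is too slow for our purpose. The new ingredient is a recursion that halves only
over small extensions of the current hypothesis, and pays for each failure with
states that it is then certain to find.

Balc\'azar et al.\ \cite{BDGW} proved a lower bound that combines the two kinds
of query, and Kruger et al.\ \cite{KGV} sharpened it. These bounds give
$\Omega(kn^2)$ membership queries when equivalence queries are few. To go beyond
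$O(kn\log n)$ equivalence queries one must use the size of the hypotheses, since
halving with unrestricted hypotheses needs no membership queries at all.
Angluin \cite{Angluin90} used hypothesis size to show that polynomially many
equivalence queries alone do not suffice. We borrow her approximate
fingerprints, and her idea of cutting and pasting within a concatenation of
equality tests. Our contribution is a family of targets whose fingerprints
survive $\Omega(kn^2)$ membership queries.

\section{Preliminaries}\label{prel}

\subsection{Notation and the learning model}

Let $\Sigma$ be an alphabet of $k$ letters, and let $\lambda$ be the empty
string. Logarithms have base $2$. All DFA have total transition functions, which
we extend to strings. For an automaton $M$, put $M(w)=1$ if $M$ accepts $w$, and
$M(w)=0$ otherwise. The target $A$ is a minimal DFA. It has $n$ states, and the
learner does not know $n$. A state is \emph{live} if a final state can be
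reached from it, and \emph{dead} otherwise. A set of strings is \emph{live
complete} if each live state of $A$ is reached by one of its members.

At step $t\ge1$ an incremental learner receives a string $s_t$ together with
$A(s_t)$. The string may be \emph{marked}, and $P_t$ denotes the set of marked
strings among $s_1,\ldots,s_t$. The learner may ask for further values $A(w)$;
these are its book-keeping queries. It then outputs $M_t$. It makes a
\emph{mistake} at step $t$ if $M_{t-1}(s_t)\ne A(s_t)$. Answers are stored, so
no query is asked twice.

An \emph{equivalence query} submits an automaton $H$. The answer is ``yes'' if
$L(H)=L(A)$. Otherwise it is a \emph{counterexample}, that is, a string $w$ with
$H(w)\ne A(w)$.

\subsection{The Rivest--Schapire table}

The material in this subsection is from \cite{RS}. For a finite set $V$ of
distinguishing strings, put
\[
E(x)=\{v\in V\mid A(xv)=1\}.
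\]
This set depends only on the state of $A$ reached by $x$. We maintain $V$ and a
prefix closed set $B$ on which $E$ is injective. The operation $\Add(v)$ first
inserts $v$ into $V$. Then, as long as there are $u\in B$ and $b\in\Sigma$ with
$E(ub)\ne E(u')$ for all $u'\in B$, it inserts such a string $ub$ into $B$. It
needs the values of $A$ only on $B(\Sigma\cup\{\lambda\})V$. We start from
$B=\{\lambda\}$ and $V=\emptyset$ by performing $\Add(\lambda)$.

After each $\Add$, the \emph{current hypothesis} $H$ has state set $B$ and
initial state $\lambda$. A state $u$ is final if $A(u)=1$. The transition
$\delta(u,b)$ is the unique $u'\in B$ with $E(u')=E(ub)$.

\begin{proposition}\label{table}
(i) $|B|\le n$, and $\delta(\lambda,u)=u$ for all $u\in B$.

(ii) Let $H'$ be a later hypothesis, with states $B'$ and transitions $\delta'$.
For $u\in B$ and $b\in\Sigma$, either $\delta'(u,b)=\delta(u,b)$ or
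$\delta'(u,b)\in B'-B$. In particular, $B'=B$ implies $H'=H$.

(iii) If $A(ubv)\ne A(\delta(u,b)v)$ with $u\in B$ and $b\in\Sigma$, then
$\Add(v)$ enlarges $B$.
\end{proposition}

\begin{proof}
(i) Distinct members of $B$ reach distinct states of $A$. Also
$\delta(u,b)=ub$ whenever $ub\in B$.
(ii) If $u'=\delta'(u,b)$ lies in $B$, then $u'$ and $ub$ agree on the later set
of distinguishing strings, and hence on $V$. So $u'=\delta(u,b)$.
(iii) After $\Add(v)$ the transition from $u$ on $b$ has changed, so (ii)
applies.
\end{proof}

\begin{definition}
Let $v\in\Sigma^*$. The \emph{$v$-label} of a pair $(u,x)\in B\times\Sigma^*$ is
$A(uxv)$. The pair is a \emph{$v$-defect} if $A(uxv)\ne A(\delta(u,x)v)$. For
$x=b_1\cdots b_r$, the \emph{trail} of the pair is $z_0,\ldots,z_r$, where
\[
z_j=(u_j,\;b_{j+1}\cdots b_r),\qquad u_j=\delta(u,b_1\cdots b_j).
\]
\end{definition}

Labels never change, while defects and trails refer to the current hypothesis.
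If $w$ is a counterexample, then $(\lambda,w)$ is a $\lambda$-defect.

The two ends of the trail of a $v$-defect have different $v$-labels. If $z_i$
and $z_j$ have different $v$-labels and $i<j$, then $(u_i,b_{i+1}\cdots b_j)$ is
a $v'$-defect for $v'=b_{j+1}\cdots b_rv$. Thus $s$ steps of binary search, at
one query each, \emph{narrow} a defect of length $r$ to one of length at most
$\lceil r/2^s\rceil$. A $v'$-defect of length $1$ is the situation of
Proposition~\ref{table}(iii), so $\Add(v')$ then yields a new state. One full
binary search for each new state accounts for the term $n\log m$ in \cite{RS}.

\subsection{Behavioural differences between IDS and IDH}

\begin{enumerate}
\item IDS tests every input and its one-letter extensions against all of $V$.
IDH does this only for marked inputs and for $B$.
\item IDH keeps every hypothesis in agreement with all inputs. The Compatibility
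Theorem of \cite{IDS} concerns the table entries of the inputs, which is weaker.
For $L(A)=\{aaa\}$ and $s_1=aaa$, the hypothesis $M_1$ of prefix free IDS
accepts nothing.
\item The pseudocode of IDS keeps the old hypothesis when the new input agrees
with it. In the example just given, $M_1$ would then survive the inputs $a$ and
$aa$. We therefore read IDS as rebuilding its hypothesis after each refinement,
as its correctness proof does. IDH always outputs the hypothesis of its current
table.
\end{enumerate}

\section{Correctness of the IDH Algorithm}\label{corr}

We first describe how IDH processes a counterexample, and then give its main
loop. The idea is to predict where the labels along a trail change, and to spend
just two queries on checking the prediction. The prediction is a majority vote
among the following automata.

\begin{definition}
Let $H_0$ be a hypothesis with states $B_0$ and transitions $\delta_0$, and let
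$i\ge1$. Fix $2^i-1$ fresh states. The class $\C_i(H_0)$ consists of all DFA on
$B_0$ and the fresh states, with initial state $\lambda$, in which the
transition from each $u\in B_0$ on each letter $b$ leads to $\delta_0(u,b)$ or
to a fresh state. The final states, and the transitions from fresh states, are
arbitrary.
\end{definition}

Algorithm~\ref{repair} has a global integer parameter $\nu\ge1$, which is an
estimate of $n$. We call $\ell$ the \emph{level} of a call. The variables $H_0$
and $Y$ are local to the call, while the table is global.

\begin{algorithm}
\caption{$\Repair(u,x,v,\ell)$}\label{repair}
\textbf{Input:} a $v$-defect $(u,x)$ with $|x|\le2^{k\nu(\ell+1)}$.
\begin{enumerate}
\item Set $H_0=H$ and $Y=\{(u,x)\}$.
\item For $i=1,\ldots,\ell$ run \emph{stage} $i$, which repeats the following
\emph{round}.
  \begin{enumerate}
  \item If $Y$ contains no $v$-defect, return.
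  \item Take a $v$-defect in $Y$, with letters $b_1\cdots b_r$ and trail
  $z_0,\ldots,z_r$. Insert $z_r$ into $Y$.
  \item Let $\U$ be the set of $C\in\C_i(H_0)$ with $C(u'x')=A(u'x'v)$ for all
  $(u',x')\in Y$. If $\U=\emptyset$, the stage is \emph{exhausted} and ends.
  \item Let $\mu(u',x')$ be the majority value of $C(u'x')$ over $C\in\U$, with
  ties giving $1$. Choose $j$ with $\mu(z_{j-1})\ne\mu(z_j)$.
  \item Query the $v$-labels of $z_{j-1}$ and $z_j$, and insert both pairs into
  $Y$. If the labels differ, perform $\Add(b_{j+1}\cdots b_rv)$. Otherwise the
  round is \emph{idle}.
  \end{enumerate}
\item While $Y$ contains a $v$-defect:
  \begin{enumerate}
  \item Narrow it with at most $k\nu$ queries to a $v'$-defect $(u',x')$ with
  $|x'|\le2^{k\nu\ell}$.
  \item If $\ell=0$, perform $\Add(v')$. Otherwise call
  $\Repair(u',x',v',\ell-1)$.
  \end{enumerate}
\end{enumerate}
\end{algorithm}

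The index $j$ in step 2(d) exists. Indeed $z_0$ and $z_r$ lie in $Y$, so $\mu$
gives them their true labels, and these differ. Step 3(a) is possible because
the second component of each pair in $Y$ is a suffix of $x$. Every $\Add$
performed by $\Repair$ enlarges $B$, by Proposition~\ref{table}(iii).

The \emph{gain} of a call is the number of strings inserted into $B$ between its
start and its return, including those inserted by recursive calls. The next
proposition shows that an exhausted stage guarantees a large gain.

\begin{proposition}\label{gain}
The following hold for every call and every $\nu$.

(i) Stage $i$ has at most $1+\log|\C_i(H_0)|$ idle rounds.

(ii) The call terminates, and its gain is at least $1$.

(iii) If stage $i$ is exhausted, the gain is at least $2^i$.
\end{proposition}

\begin{proof}
(i) Within a stage $Y$ grows, so $\U$ can only shrink. In an idle round $\mu$ is
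wrong on $z_{j-1}$ or on $z_j$. Inserting that pair into $Y$ removes at least
half of $\U$.

(ii) We use induction on $\ell$. A round that reaches step 2(e) is idle or
enlarges $B$, so each stage is finite. Each pass through step 3 terminates and
enlarges $B$, either directly or by the induction hypothesis. Hence the call
terminates. The pair $(u,x)$ is a $v$-defect at the start and not at the end. So
$H$ has changed, and $B$ has grown.

(iii) Let $H'$, with transitions $\delta'$, be the hypothesis when the call
returns. Obtain $C$ from $H'$ by making a state $u'$ final exactly when
$A(u'v)=1$. At this time $Y$ has no $v$-defect. So for all $(u',x')\in Y$,
Proposition~\ref{table}(i) gives
\[
C(u'x')=A(\delta'(u',x')v)=A(u'x'v).
\]
Suppose the gain is less than $2^i$. By Proposition~\ref{table}(ii), $C$ belongs
to $\C_i(H_0)$ after we rename its new states and pad it with unreachable ones.
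Since $Y$ only grows, $C$ was in $\U$ throughout stage $i$. Thus the stage was
not exhausted.
\end{proof}

Next we bound the size of the classes that are actually used.

\begin{proposition}\label{size}
If $\nu\ge n$ and a call enters stage $i$, then $\log|\C_i(H_0)|\le8k\nu i$.
\end{proposition}

\begin{proof}
Put $h=|B_0|\le\nu$ and $g=2^i-1$. By Proposition~\ref{gain} the gain is at
least $2^{i-1}$, so $g\le2\nu$. We have
\[
|\C_i(H_0)|=(g+1)^{kh}\,(h+g)^{kg}\,2^{h+g}.
\]
The function $g/\log(g+1)$ is increasing, so $g\le2\nu i/\log(2\nu+1)$. Also
$\log(h+g)\le\log(3\nu)\le2\log(2\nu+1)$. Hence
$\log|\C_i(H_0)|\le k\nu i+4k\nu i+3\nu\le8k\nu i$.
\end{proof}

For a counterexample $w$, the \emph{top call on $w$} is
$\Repair(\lambda,w,\lambda,\ell)$, where $\ell\ge0$ is least with
$|w|\le2^{k\nu(\ell+1)}$. A \emph{search query} is a query that $\Repair$ asks
outside $\Add$.

\begin{theorem}[Repair Theorem]\label{amort}
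Let $\nu\ge n$. Any sequence of top calls, with arbitrary $\Add$ operations
between them, asks at most $160k\nu^2$ search queries in total. Every class
$\C_i(H_0)$ used during the top call on $w$ has at most $|w|^8$ members.
\end{theorem}

\begin{proof}
Say that a call is a \emph{leaf} if it makes no recursive call, and \emph{inner}
otherwise. Leaves occupy disjoint intervals of time, so their gains sum to at
most $n$. The same holds for the calls of any one level. An inner call has a
level $\ell\ge1$ and has exhausted stage $\ell$. By
Proposition~\ref{gain}(iii), there are at most $n/2^\ell$ inner calls of level
$\ell$. So there are at most $2n$ calls in all.

A call that enters stage $i$ has level at least $i$ and gain at least $2^{i-1}$.
Counting leaves and inner calls separately, the number of such calls is at most
\[
\frac{n}{2^{i-1}}+\sum_{\ell\ge i}\frac{n}{2^\ell}=\frac{4n}{2^i}.
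\]
By Propositions~\ref{gain}(i) and~\ref{size}, the total number of idle rounds is
at most
\[
\sum_{i\ge1}\frac{4n}{2^i}\cdot9k\nu i=72k\nu n.
\]
At most $n$ other rounds reach step 2(e). So that step asks at most
$144k\nu n+2n$ queries.

To recognise the defects in $Y$ and to label $z_r$, a call needs in addition
only $A(uxv)$ and the values $A(u'v)$ for $u'\in B$. Since $v$ is fixed during
the call, this costs at most $n+1$ queries per call, and $2n(n+1)$ in all. Each
narrowing is followed by a call or by an $\Add$ that enlarges $B$. So there are
at most $3n$ narrowings, which cost at most $3k\nu n$ queries. The sum of these
bounds is less than $160k\nu^2$.

Finally, suppose stage $i$ occurs during the top call on $w$. That top call has
level at least $i\ge1$, so $|w|>2^{k\nu i}$. Proposition~\ref{size} now gives
$|\C_i(H_0)|\le|w|^8$.
\end{proof}

We remove the need to know $n$ by doubling. Initially $\nu=1$. The procedure
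$\Fix(w)$ runs the top call on $w$, but interrupts it in two situations:
\begin{enumerate}
\item the number of search queries asked with the present value of $\nu$ is
about to exceed $160k\nu^2$;
\item a stage with $|\C_i(H_0)|>|w|^8$ is about to begin.
\end{enumerate}
On an interruption, $\Fix$ abandons all open calls, keeps $B$ and $V$, doubles
$\nu$, and returns. An $\Add$ is never interrupted, so $H$ remains well defined.

\begin{corollary}\label{fix}
In any run, $\Fix$ is applied to a counterexample at most $n+\log(2n)$ times,
and these applications ask $O(kn^2)$ search queries in total. Each $\Fix(w)$
inserts only suffixes of $w$ into $V$. It takes time polynomial in $k$, $n$,
$|w|$ and the total length of $V$.
\end{corollary}

\begin{proof}
By Theorem~\ref{amort}, no interruption occurs once $\nu\ge n$. So $\nu$ is
always a power of $2$ below $2n$, and the budgets $160k\nu^2$ sum to $O(kn^2)$.
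Each application doubles $\nu$ or enlarges $B$, which bounds their number.

By induction along the run, $x'v$ is a suffix of $w$ for every pair
$(u',x')\in Y$ of every call. Hence so is every argument of $\Add$.

All levels are at most $\log|w|$. At each level, at most $n$ calls finish and at
most one is abandoned. A call has at most $\log|w|$ stages and at most $n+1$
passes through step 3. By the second interruption rule, a stage has at most
$8\log|w|+n+2$ rounds. Each round inserts at most three pairs into $Y$ and
enumerates at most $|w|^8$ automata. These have at most $8\log|w|$ states each,
since their final states are arbitrary. So the time is polynomial.
\end{proof}

Algorithm~\ref{idh} is the main loop. Rule (R1) plays the part of the formal
dead state $d_0$ of ID and IDS.

\begin{algorithm}
\caption{The IDH Learning Algorithm}\label{idh}
Initialise the table and set $\nu=1$. For $t=0,1,2,\ldots$:
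\begin{enumerate}
\item If $t\ge1$, read $s_t$.
\item Apply the following rules until neither is applicable.
  \begin{itemize}
  \item[(R1)] If $u\in B$, $E(u)=\emptyset$ and $v\in E(ub)$ for a letter $b$,
  perform $\Add(bv)$.
  \item[(R2)] If $H(w)\ne A(w)$ for some $w$ in
  \[
  \{s_1,\ldots,s_t\}\;\cup\;(P_t\cup B)(\Sigma\cup\{\lambda\})V,
  \]
  perform $\Fix(w)$.
  \end{itemize}
\item Output $M_t=H$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Correctness Theorem]\label{main}
For every target $A$, input sequence and marking, IDH completes every step $t$,
and the following hold.

(i) $M_t$ is a minimal DFA with at most $n$ states, and it agrees with $A$ on
$s_1,\ldots,s_t$.

(ii) The hypothesis changes at most $n-1$ times, so there are at most $n-1$
mistakes. If every string occurs in the input, then $M_t$ is isomorphic to $A$
for all large $t$.

(iii) If $P_t\cup\{\lambda\}$ is live complete, then $M_t$ is isomorphic to $A$.

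(iv) Up to step $t$, IDH asks $O(kn(n+|P_t|))$ book-keeping queries. Its running
time is polynomial in $k$, $n$, $t$ and $\max_{j\le t}|s_j|$.
\end{theorem}

\begin{proof}
Rule (R1) makes $E(u)$ non-empty, so it is applied at most $n$ times in the
whole run. Corollary~\ref{fix} bounds the number of applications of (R2). Hence
each step terminates. At most $n-1$ strings are inserted into $V$ by $\Repair$,
so $|V|\le2n$.

(i) When $M_t$ is output, (R2) is not applicable. So $H$ agrees with $A$ on the
inputs and on $BV$. Every state of $H$ is reachable by
Proposition~\ref{table}(i). Since $E$ is injective on $B$, any two states of $H$
are separated by a member of $V$.

(ii) By Proposition~\ref{table}(ii), every change enlarges $B$. By (i), every
mistake causes a change, and the last hypothesis agrees with all inputs.

(iii) Consider the table when $M_t$ is output. We claim that
\begin{equation}\label{rows}
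E(x)=E(\delta(\lambda,x))\qquad\text{for all }x\in\Sigma^*.
\end{equation}
First let $x\in(P_t\cup B)(\Sigma\cup\{\lambda\})$ and $u=\delta(\lambda,x)$.
For $v\in V$ we have $A(xv)=H(xv)=H(uv)=A(uv)$. So (\ref{rows}) holds for these
$x$, which include $\lambda$.

Now assume (\ref{rows}) for some $x$. Put $u=\delta(\lambda,x)$, and let
$b\in\Sigma$. Suppose $x$ reaches a live state of $A$, and choose
$s\in P_t\cup\{\lambda\}$ reaching the same state. Then
$E(\delta(\lambda,s))=E(s)=E(x)=E(u)$, so $\delta(\lambda,s)=u$. Therefore
\[
E(xb)=E(sb)=E(\delta(\lambda,sb))=E(\delta(u,b)).
\]
Suppose instead that $x$ reaches a dead state. Then $E(xb)=\emptyset$ and
$E(u)=E(x)=\emptyset$. Since (R1) is not applicable,
$E(\delta(u,b))=E(ub)=\emptyset$. This proves (\ref{rows}) by induction. As
$\lambda\in V$, it follows that $L(H)=L(A)$. Both automata are minimal, so they
are isomorphic.

(iv) There are $O(kn^2)$ search queries by Corollary~\ref{fix}. The sets $P_t$,
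$B$ and $V$ only grow, so every other query lies in
$(P_t\cup B)(\Sigma\cup\{\lambda\})V$ at the end of step $t$. This set has at
most $2n(k+1)(n+|P_t|)$ members.

Let $m$ be the maximum of $n$ and the input lengths. Members of $B$ have length
less than $n$. A new member of $V$ is therefore at most $m+1$ letters longer
than the longest earlier one. So all members of $V$ have length at most
$2n(m+1)$, and the time bound follows from Corollary~\ref{fix}.
\end{proof}

Marking all inputs in (iii) gives the conclusion of the Correctness Theorem for
prefix free IDS. Supplying and marking their prefixes as well gives the prefix
closed version. With no marks we obtain the following.

\begin{corollary}\label{mat}
There is a deterministic algorithm that learns every $n$-state DFA over $k$
letters with at most $n$ equivalence queries and $O(kn^2)$ membership queries.
It does not know $n$, its hypotheses have at most $n$ states, and its running
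time is polynomial in $k$, $n$ and the length of the longest counterexample.
\end{corollary}

\begin{proof}
Submit $M_t$ as an equivalence query, and give the counterexample to IDH as the
unmarked input $s_{t+1}$. Apply Theorem~\ref{main}.
\end{proof}

\section{Worst-Case Performance Analysis}\label{lower}

The quadratic growth measured in \cite{IDS} could be an artefact of particular
algorithms, since an $n$-state DFA is described by only $O(kn\log n)$ bits. We
show that it is unavoidable in the worst case. The learner may now be randomised
and computationally unbounded, and its hypotheses may be nondeterministic finite
automata (NFA). In this section $n$ is an upper bound on the size of the target,
and the learner may know it.

\subsection{A family of hard targets}

Fix an integer $c\ge1$, and let $k\ge2$. Hypotheses will have at most $n^c$
states. Throughout, $n$ is sufficiently large in terms of $c$ alone. Put
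$d=2c+1$ and $D=3^{d-1}$. By the prime number theorem for arithmetic
progressions, every interval $[X,2X]$ with $X$ large contains a prime
$q\equiv2\pmod3$. Choose one with
\[
\frac{n}{4d+6}\le q\le\frac{n}{2d+3}.
\]
Let $\F$ be the field of order $q$, and put $\theta=3D/q$. Cubing permutes $\F$,
because $3$ does not divide $q-1$. Define polynomials, each of which permutes
$\F$, by
\[
\varphi_{x_1}(z)=z+x_1,\qquad
\varphi_{x_1\ldots x_j}(z)=\varphi_{x_1\ldots x_{j-1}}(z)^3+x_j.
\]

\begin{proposition}\label{roots}
For distinct $x,y\in\F^d$, the equation $\varphi_x(z)=\varphi_y(z)$ has at most
$D$ solutions in $\F$.
\end{proposition}

\begin{proof}
Both sides have degree $D$, so it suffices to show that distinct tuples give
distinct polynomials. This is clear for tuples of length $1$. Suppose
$f^3+x_j=g^3+y_j$, where $f$ and $g$ are monic of the same positive degree. Then
$(f-g)(f^2+fg+g^2)$ is constant. The second factor has positive degree, with
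leading coefficient $3\ne0$. Hence $f=g$ and $x_j=y_j$, and induction applies.
\end{proof}

Fix $a\in\Sigma$ and put $\Gamma=\Sigma-\{a\}$. For each $b\in\Gamma$, choose an
independent uniformly random permutation $\sigma_b$ of $\F$. A \emph{cell} is a
pair $e=(b,i)\in\Gamma\times\F$, and its \emph{value} is $\sigma(e)=\sigma_b(i)$.
There are $N=(k-1)q$ cells.

The target $A_\sigma$ has a dead state and the states $(j,z)$ with
$0\le j\le2d+1$ and $z\in\F$. That makes at most $n$ states. The initial state
$(0,0)$ is the only final state. The letter $a$ takes $(j,z)$ to $(j,z+1)$ if
$j\le d$, and to $(j,z-1)$ if $j>d$. For $j\le2d$, a letter $b\in\Gamma$ takes
$(j,z)$ to $(j+1,z')$, where
\[
z'=\begin{cases}
\sigma_b(z)&\text{if }j=0,\\
z^3&\text{if }0<j<d,\\
z&\text{if }j=d,\\
z^{1/3}&\text{if }d<j<2d,\\
\sigma_b^{-1}(z)&\text{if }j=2d.
\end{cases}
\]
A letter of $\Gamma$ takes $(2d+1,z)$ to $(0,0)$ if $z=0$, and to the dead state
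otherwise.

A \emph{block} is a string that has exactly $2d+2$ letters from $\Gamma$ and
ends with one of them. Let the lengths of the runs of $a$ before these letters
be, modulo $q$,
\[
i,\;x_1,\ldots,x_d,\;y_d,\ldots,y_1,\;i'.
\]
Let $b$ and $b'$ be the first and the $(2d+1)$th of these letters. The cells of
the block are $e=(b,i)$ and $e'=(b',i')$. Read from $(0,0)$, the block computes
$\sigma_{b'}^{-1}(\varphi_y^{-1}(\varphi_x(\sigma_b(i))))-i'$ and compares it
with $0$. So it returns to $(0,0)$ if its \emph{equation}
\begin{equation}\label{block}
\varphi_x(\sigma(e))=\varphi_y(\sigma(e'))
\end{equation}
holds, and it leads to the dead state otherwise. The block is \emph{trivial} if
$(e,x)=(e',y)$.

Every string splits uniquely into blocks followed by a tail with fewer than
$2d+2$ letters from $\Gamma$. It is accepted exactly when the tail lies in
$(a^q)^*$ and the equations of all its blocks hold.

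We first show that every small hypothesis has a fingerprint: one string on which
it disagrees with almost all targets.

\begin{proposition}\label{finger}
For every NFA $H$ with at most $n^c$ states there is a string $w(H)$ of length
at most $kn^2$ such that
\[
\Pr_\sigma\bigl[A_\sigma(w(H))=H(w(H))\bigr]\le q^{-N/3}.
\]
\end{proposition}

\begin{proof}
Identify $\F$ with $\{0,\ldots,q-1\}$. For $e=(b,i)$ and $x\in\F^d$, put
\begin{align*}
\alpha(e,x)&=a^ib\,a^{x_1}b\cdots a^{x_d}b,\\
\beta(e,x)&=a^{x_d}b\cdots a^{x_1}b\,a^ib.
\end{align*}
Then $\alpha(e,x)\beta(e,y)$ is a block of length at most $n$, with equation
$\varphi_x(\sigma(e))=\varphi_y(\sigma(e))$. The string $w(H)$ will consist of
$N\le kn$ such blocks.

List the cells as $e_1,\ldots,e_N$. For $X=(x^1,\ldots,x^N)\in(\F^d)^N$, let
$w_X$ be the concatenation of the trivial blocks
$\alpha(e_j,x^j)\beta(e_j,x^j)$ for $j=1,\ldots,N$. Every target accepts $w_X$.
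If $H$ rejects some $w_X$, take that string as $w(H)$.

Otherwise fix an accepting run of $H$ on each $w_X$. Record its $N$ states at
the \emph{midpoints}, which lie between the factors $\alpha$ and $\beta$ of a
block. Some record is shared by at least $(q^d/n^c)^N$ tuples. At most
$2^Nq^{dN/2}$ tuples differ from a given one in fewer than $N/2$ places. For
large $n$ we have $q^{d/2}=q^{c+1/2}>2n^c$. So there are tuples $X$ and
$Y=(y^1,\ldots,y^N)$ that share a record and differ in at least $N/2$ places.

Follow the run on $w_X$ to the first midpoint, then the run on $w_Y$ to the
second, and keep switching at every midpoint. This is an accepting run of $H$,
and we let $w(H)$ be the string it reads. The $j$th block of $w(H)$ has the
equation $\varphi_{x^j}(\sigma(e_j))=\varphi_{y^j}(\sigma(e_j))$. By
Proposition~\ref{roots}, $A_\sigma$ accepts $w(H)$ only if each of at least
$N/2$ specified cells has its value in a specified set of size at most $D$.

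A random permutation of $\F$ meets $t$ such conditions with probability at most
\[
\frac{D^t}{q(q-1)\cdots(q-t+1)}\le\frac{D^t}{(q!)^{t/q}}\le\theta^t.
\]
The permutations are independent. So $A_\sigma$ accepts $w(H)$ with probability
at most $\theta^{N/2}$, which is at most $q^{-N/3}$ for large $n$.
\end{proof}

Next we show that a new equation is unlikely to hold, even when many values are
known. Call a set $K$ of cells \emph{regular} if, for each $b\in\Gamma$, it
contains either all of the cells $(b,i)$ or fewer than $q/2$ of them.

\begin{proposition}\label{rare}
Let $K$ be regular, and take a non-trivial block with a cell outside $K$.
Conditional on any values of the cells in $K$, its equation holds with
probability at most $\theta$.
\end{proposition}

\begin{proof}
If $e=e'$, then $x\ne y$, and $\sigma(e)$ is uniform on more than $q/2$ values.
By Proposition~\ref{roots} the probability is at most $2D/q$. If $e\ne e'$, we
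may assume by symmetry that $e'\notin K$. Condition also on $\sigma(e)$. Then
$\sigma(e')$ is uniform on more than $q/2-1\ge q/3$ values, and at most one of
them satisfies (\ref{block}).
\end{proof}

\subsection{Results and Interpretation}

Let the teacher answer an equivalence query $H$ with $w(H)$ whenever that string
is a counterexample. We then say that $H$ is \emph{refuted}.

\begin{theorem}[Trade-off Theorem]\label{trade}
For every integer $c\ge1$ there are $\varepsilon>0$ and $n_0$ such that the
following holds for all $n\ge n_0$ and $k\ge2$. Suppose a randomised learner
asks at most $\varepsilon kn^2$ membership queries and at most
$n^{\varepsilon kn}$ equivalence queries, each an NFA with at most $n^c$ states.
Then on the random target $A_\sigma$, all its hypotheses are refuted with
probability at least $1-2^{-\varepsilon kn}$.
\end{theorem}

\begin{proof}
By conditioning on its random choices, we may assume the learner is
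deterministic. Put
\[
r=\Bigl\lfloor\frac{N}{30}\Bigr\rfloor,\quad
T=\Bigl\lfloor\frac{r}{6\theta}\Bigr\rfloor,\quad
Q=T-r,\quad R=q^{N/12}.
\]
We have $N\ge kq/2$ and $q\ge n/(4d+6)$. So $r=\Omega(kn)$, $Q=\Omega(kn^2)$ and
$R=n^{\Omega(kn)}$, with constants depending only on $c$. It therefore suffices
to allow $Q$ membership queries and $R$ equivalence queries, and to show that
some hypothesis escapes refutation with probability at most $2^{-r}+q^{-N/12}$.
We will use the estimate
\begin{equation}\label{binom}
\sum_{j\le r}\binom{T}{j}\le\Bigl(\frac{3T}{r}\Bigr)^r\le(2\theta)^{-r}\le q^r.
\end{equation}

\emph{The ideal run.} In the ideal run, membership queries are answered
truthfully, and every equivalence query $H$ is answered with $w(H)$, whether or
not that is a counterexample. We stop the run if the learner is about to break
one of its limits. If every hypothesis of the ideal run is in fact refuted, then
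the real run coincides with it.

We compute the answers to membership queries as follows. We keep a regular set
$K$ of \emph{disclosed} cells, initially empty. A query whose tail is not in
$(a^q)^*$ gets the answer $0$. Otherwise we examine its blocks from left to
right. We answer $0$ at the first false equation, and $1$ if there is none.

If a block is trivial, or has both cells in $K$, its equation is decided by the
disclosed values. The examination of any other block is a \emph{trial}, which
\emph{succeeds} if the equation holds. After a success we disclose the cells of
the block. Then, for each $b$ with at least $q/2$ disclosed cells, we disclose
all the cells $(b,i)$, so that $K$ stays regular.

After $j$ successes, at most $2j$ cells have been disclosed directly, and so
$|K|\le4j$. Each membership query has at most one failed trial. Hence the first
$r$ successes, or all of them if there are fewer, occur among the first $T$
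trials.

\emph{Many successes are unlikely.} Fix $I\subseteq\{1,\ldots,T\}$ with $|I|=r$.
Modify the ideal run by declaring each trial with index outside $I$ to fail,
without looking at $\sigma$. Evaluate the trials with index in $I$ as before,
and stop if one of them fails.

In this modified run, the history before a trial in $I$ is determined by the
values disclosed so far, since the earlier successful equations involve only
disclosed cells. Conditional on that history, $\sigma$ is therefore uniform
subject to those values. By Proposition~\ref{rare}, all $r$ trials in $I$ take
place and succeed with probability at most $\theta^r$.

If $I$ indexes the first $r$ successes of the ideal run, then the two runs agree
up to the last of these, so this event occurs. Summing over $I$ and using
(\ref{binom}), the ideal run has $r$ or more successes with probability at most
$(2\theta)^{-r}\theta^r=2^{-r}$.

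\emph{Few successes allow few hypotheses.} An ideal run with fewer than $r$
successes is determined by the indices of its successes and the list of disclosed
values. Pad that list to length $4r$. By (\ref{binom}), there are at most
$q^r\cdot q^{4r}$ such runs as $\sigma$ varies. Together they contain a fixed
set of at most $q^{5r}R\le q^{N/4}$ hypotheses. By Proposition~\ref{finger}, the
probability that some member of this set is not refuted is at most
$q^{N/4-N/3}=q^{-N/12}$. Adding the two probabilities completes the proof.
\end{proof}

We now return to incremental learning and match the bound of
Theorem~\ref{main}(iv).

\begin{theorem}[Optimality Theorem]\label{opt}
Let $c$ and $\varepsilon$ be as in Theorem~\ref{trade}, let $n$ be large,
$k\ge2$, and $0\le p\le2^{n/2-1}$. Consider a deterministic incremental learner
that, on all targets with at most $n$ states,

(a) outputs hypotheses with at most $n^c$ states,

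(b) makes at most $n^{\varepsilon kn}-1$ mistakes, and

(c) has $L(M_t)=L(A)$ whenever $P_t$ is live complete.

\noindent Then for some such target, and some input with at most $p$ marked
strings, it asks $\Omega(kn(n+p))$ book-keeping queries. The constant depends
only on $c$.
\end{theorem}

\begin{proof}
First let $p<n$. Give the learner the unmarked inputs $s_t=w(M_{t-1})$ for
$t\le n^{\varepsilon kn}$, stopping if some $s_t$ is not a mistake. This turns
it into a learner with equivalence queries. Suppose it never asks more than
$\varepsilon kn^2$ book-keeping queries. By Theorem~\ref{trade}, it then makes
$\lfloor n^{\varepsilon kn}\rfloor$ mistakes on some target, contrary to (b).

Now let $p\ge n$. Put $g=\lfloor n/2\rfloor$ and $h=\lfloor\log p\rfloor-2$, and
fix distinct letters $a,b$. Supply and mark the strings of
\[
P=\{a^i\mid0\le i\le g\}\cup\{bx\mid x\in\{a,b\}^*,\ |x|\le h\}.
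\]
There are $g+2^{h+1}\le p$ of them. Let $L_0=\{a^g\}$. For each string
$w=bxb'a^j$ with $x\in\{a,b\}^h$, $b'\in\Sigma$ and $0\le j<g$, let
$L_w=L_0\cup\{w\}$.

In the minimal DFA for $L_w$, a prefix of $w$ longer than $bx$ reaches the same
state as some $a^i$ with $1\le i\le g$. So every live state is reached by a
prefix of $a^g$ or of $bx$. Hence $P$ is live complete for $L_w$, and there are
at most $g+h+3\le n$ states. The same holds for $L_0$. All these languages agree
on $P$.

If the learner did not query some $w$ on the target $L_0$, it would produce the
same hypothesis for $L_0$ and $L_w$, contrary to (c). So it asks at least
$2^hkg\ge pk\lfloor n/2\rfloor/8$ queries.
\end{proof}

Corollary~\ref{mat} and Theorem~\ref{trade} together determine the number of
membership queries needed with hypotheses of at most $n^c$ states. It is
$\Theta(kn^2)$ for every budget of equivalence queries from $n$ up to
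$n^{\varepsilon kn}$. The upper end of this range is best possible apart from
the value of $\varepsilon$, because $2^nn^{kn}$ equivalence queries suffice to
try every DFA. For a fixed alphabet, the lower bound covers every polynomial time
learner with DFA or NFA hypotheses, since the strings $w(H)$ have polynomial
length.

Two limits of the upper bound should be stated. First, it improves on \cite{RS}
only when $\log m$ is large compared with $kn$. For shorter counterexamples, of
length $kn^2\le m\le2^{O(kn)}$, Theorem~\ref{trade} shows that the algorithm of
\cite{RS} was already optimal. Second, when all inputs are marked, IDH has the
same worst-case order of queries as IDS. By Theorem~\ref{opt}, this is the price
of being correct at the moment of live completeness.

\section{Conclusions}\label{concl}

IDH has the convergence guarantee of IDS, together with minimal hypotheses that
agree with all inputs and change fewer than $n$ times. Its $O(kn(n+p))$
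book-keeping queries depend on the input only through the number of marked
strings, and this bound is optimal. With equivalence queries, the same method
learns DFA in polynomial time from $O(kn^2)$ membership queries, and with
hypotheses of polynomial size this number is necessary even if exponentially
many equivalence queries are allowed. The constant in our lower bound decreases
exponentially in $c$. It remains to find the true trade-off between membership
queries and hypothesis size beyond the polynomial range.

\end{document}
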